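\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yhat}{{\hat{y}}}
\newcommand{\Yhat}{{\hat{Y}}}
\newcommand{\dsp}{\operatorname{{\Delta}s.p.}}
\newcommand{\dopp}{\operatorname{{\Delta}eq.opp.}}
\newcommand{\dodd}{\operatorname{{\Delta}eq.odds}}

\title{How Much Memorization Does Parity Take?\\ A Proof by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pepin, Igel and Selvan determined which memorized subpopulations give a
multi-class classifier statistical parity, and when such a subpopulation
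exists. Their proof computes the kernel of a matrix through determinants and
then applies Farkas' lemma. We prove the theorem, with two misprints corrected,
by making one substitution and sorting the labels. The proof uses no external
result, and it also produces an explicit solution and the exact threshold for
the memorized mass. We include short proofs of the companion results on equal
opportunity and, in corrected form, on equalized odds.
\end{abstract}

\section{Introduction}

A classifier that is biased on most of a population can still pass a group
fairness test if it predicts perfectly on a well-chosen remainder. Pepin, Igel
and Selvan~\cite{PIS} call this \emph{memorization} and ask how the memorized
part must be made up, by group and by label, for the measured bias to vanish.

We take as their main theorem the answer for statistical parity, the second of
their four theorems. It has two parts: a linear system describing all
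solutions, and an inclusion of two cones which holds exactly when a solution
exists. In~\cite{PIS} the first part is obtained by finding the kernel of a
$K\times K$ matrix, where $K$ is the number of labels, using the
Weinstein--Aronszajn identity and a non-vanishing minor. The second part is
obtained from Farkas' lemma.

None of these tools is needed. Write the prediction rates of the two groups in
terms of their difference $\delta$ and a weighted average $c$. The linear
system is then just the parity gap multiplied by a constant. Next, sort the
labels by $\delta_y/c_y$ and cut the list at the right place. The cut gives a
single point at which to test the cone inclusion, and if that point passes, the
same cut tells us which labels to memorize in which group.

This note contributes the following.
\begin{enumerate}
\item A self-contained proof of both parts of the main theorem
(Theorem~\ref{thm:sp}) in four short steps.
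\item As a by-product, a formula for the least memorized mass at which a
solution exists. Only bounds on this quantity are given in~\cite{PIS}.
\item Short proofs of the gap formulas and of the equal opportunity theorem
(Theorems~\ref{thm:gaps} and~\ref{thm:opp}), and a corrected equalized odds
theorem (Theorem~\ref{thm:odds}).
\end{enumerate}
Our departures from the printed statements of~\cite{PIS} are listed, with
counterexamples, in Remarks~\ref{rem:misprints} and~\ref{rem:errors}. A small
case shows what the main theorem is about.

\begin{example}[Hiding a Gap]\label{ex:two}
Take two groups and two labels, each of the four combinations having mass
$1/4$. Suppose that on unmemorized data the labels are predicted at rates
$(1/4,3/4)$ in the first group and $(1/2,1/2)$ in the second. Memorize one
third of the first group, all with label $1$. The rates in that group become
$\frac13(1,0)+\frac23(\frac14,\frac34)=(\frac12,\frac12)$, so parity holds with
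$1/6$ of the population memorized. Theorem~\ref{thm:sp} shows that no smaller
mass will do. The sufficient condition in~\cite{PIS} asks for $1/4$.
\end{example}

\paragraph{Related work.}
The model, the gap formulas and the descriptions of the solutions for
statistical parity and equal opportunity are due to~\cite{PIS}. We know of no
other proof of their main theorem. Equal opportunity and equalized odds were
introduced by Hardt, Price and Srebro~\cite{HPS}.

Both ingredients of our construction are borrowed. Sorting by a likelihood
ratio and splitting the boundary item is the test of Neyman and
Pearson~\cite{NP}, and also Dantzig's rule for the fractional knapsack
problem~\cite{Dantzig}. Neyman--Pearson arguments have been used for optimal
fair classifiers by Zeng, Dobriban and Cheng~\cite{ZDC}, and for fair deferral
to an expert by Charusaie and Samadi~\cite{CS}.

Making two distributions equal by adding to them the negative and positive
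parts of their difference is a standard device in robust statistics. Chen, Gao
and Ren~\cite[Theorem~5.1]{CGR} use it for two distributions at total variation
distance at most $\epsilon/(1-\epsilon)$, each contaminated at level
$\epsilon$. Memorization acts here as contamination, but only a weighted
average of the two levels is prescribed. The sorting step decides how to divide
it between the groups.

\section{Setting and Notation}

We mostly keep the notation of~\cite{PIS}. An instance has a label $Y$ and a
prediction $\Yhat$ in $[K]=\{1,\dots,K\}$, a group $A\in\{+,-\}$, and an
indicator $D\in\{0,1\}$ of being memorized. On $\{D=1\}$ we have $\Yhat=Y$
almost surely. Put $p_D=\PP(D=1)$ and
\begin{align*}
p_y^\pm&=\PP(Y=y,A=\pm), &
\varphi_y^\pm&=\PP(\Yhat=y\mid D=0,A=\pm),\\
q_y^\pm&=\PP(Y=y,A=\pm\mid D=1), &
C_{y,\yhat}^\pm&=\PP(\Yhat=\yhat\mid D=0,Y=y,A=\pm).
\end{align*}
An omitted index on $p$ or $q$ is summed over, so that $q_y=q_y^++q_y^-$ and
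$q^\pm=\sum_yq_y^\pm$. We assume $0<p^+<1$ and $0<p_D\le1$, and also
$p_y^\pm>0$ whenever we condition on labels. We abbreviate
$\kappa=(1-p_D)/p_D$.

\begin{definition}[Fairness Gaps]
The gaps in statistical parity, equalized odds and equal opportunity are
\begin{align*}
\dsp(y)&=\PP(\Yhat=y\mid A=+)-\PP(\Yhat=y\mid A=-),\\
\dodd(y,\yhat)&=\PP(\Yhat=\yhat\mid A=+,Y=y)-\PP(\Yhat=\yhat\mid A=-,Y=y),\\
\dopp(y)&=\dodd(y,y).
\end{align*}
\end{definition}

Splitting according to the value of $D$ gives
\begin{align}
\PP(\Yhat=y\mid A=\pm)
 &=p_D\frac{q_y^\pm}{p^\pm}
   +\Bigl(1-p_D\frac{q^\pm}{p^\pm}\Bigr)\varphi_y^\pm,\label{eq:mix1}\\
\PP(\Yhat=\yhat\mid A=\pm,Y=y)
 &=(1-t_y^\pm)\one\{y=\yhat\}+t_y^\pm C_{y,\yhat}^\pm,
 \qquad t_y^\pm=1-p_D\frac{q_y^\pm}{p_y^\pm}.\label{eq:mix2}
\end{align}

\begin{definition}[Compositions and Solutions]
A \emph{composition} is a family of non-negative numbers $q_y^\pm$ with total
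$1$; equivalently, $\sum_yq_y=1$ and $0\le q_y^+\le q_y$. With $p_D$,
$p_y^\pm$, $\varphi^\pm$ and $C^\pm$ held fixed, \eqref{eq:mix1}
and~\eqref{eq:mix2} make each gap a function of the composition. A
\emph{solution} is a composition at which all entries of the gap vanish.
\end{definition}

This is the notion of solution used in~\cite{PIS}. It leaves out the capacity
constraints $p_Dq_y^\pm\le p_y^\pm$, which an actual subpopulation must also
obey. They can be appended to each description of the solutions below. The
existence criteria then remain necessary, but the one for statistical parity
need not remain sufficient.

For statistical parity we use the vectors
\begin{equation}\label{eq:bc}
\delta=\varphi^+-\varphi^-,\qquad
c=p^-\varphi^++p^+\varphi^-,\qquad
b=p^+p^-\kappa\,\delta .
\end{equation}
Here $c$ is a probability vector, the entries of $\delta$ sum to $0$, and
$\delta_y=0$ whenever $c_y=0$.

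\begin{definition}[The Cut]\label{def:cut}
List the labels with $c_y>0$ in decreasing order of $\delta_y/c_y$, breaking
ties arbitrarily. Let $k$ be the first label at which the running sum of the
$c_y$ is at least $p^+$. Set $\xi_y=1$ for labels before $k$ and $\xi_y=0$ for
labels after $k$ or not in the list, and choose $\xi_k\in(0,1]$ so that
$c\cdot\xi=p^+$. Finally, put $G=\delta\cdot\xi$.
\end{definition}

\section{Results}

The statements appear in the same order as in~\cite{PIS}, and the proofs are in
Appendix~\ref{app:proofs}. We begin with the formulas that separate each gap
into the effect of memorization and a multiple of the gap on unmemorized data.

\begin{theorem}\label{thm:gaps}
For all $y,\yhat\in[K]$,
\begin{align*}
\dsp(y)&=\frac{p_D}{p^+p^-}
 \bigl(\varphi_y^+(p^+-q^+)-(p^+q_y-q_y^+)\bigr)
 +\Bigl(1-p_D\frac{q^-}{p^-}\Bigr)\delta_y,\\
\dodd(y,\yhat)&=\frac{p_D}{p_y^+p_y^-}
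 \bigl(C_{y,\yhat}^+-\one\{y=\yhat\}\bigr)(q_yp_y^+-p_yq_y^+)
 +t_y^-\bigl(C_{y,\yhat}^+-C_{y,\yhat}^-\bigr).
\end{align*}
The case $\yhat=y$ of the second formula gives $\dopp(y)$.
\end{theorem}

Next comes the main theorem. The system~\eqref{eq:system} and the equivalence
of (a) and (b) form the result of~\cite{PIS}. Condition (c) is the addition
through which our proof passes. Since $G$ does not depend on $p_D$, it is an
explicit threshold.

\begin{theorem}\label{thm:sp}
A composition solves $\dsp=0$ if and only if
\begin{equation}\label{eq:system}
p^+q_y-q_y^+-(p^+-q^+)c_y-b_y=0\qquad\text{for all }y\in[K].
\end{equation}
Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] A solution exists.
\item[(b)] Every $(x,z)\in\RR^K\times\RR$ with
\begin{equation}\label{eq:cone}
-p^-x_y+c\cdot x+z\le0\quad\text{and}\quad p^+x_y+z\le0
\qquad\text{for all }y\in[K]
\end{equation}
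satisfies $(p^+c+b)\cdot x+z\le0$.
\item[(c)] $p_D\ge G/(1+G)$.
\end{enumerate}
\end{theorem}

In Example~\ref{ex:two} we have $\delta=(-\frac14,\frac14)$,
$c=(\frac38,\frac58)$ and $\xi=(0,\frac45)$. Hence $G=\frac15$ and the
threshold is $\frac16$.

\begin{remark}[Two Misprints]\label{rem:misprints}
The statement in~\cite{PIS} defines $b_y$ and $c_y$ with $p_y^+$ in place of
$p^+$, although its proof uses~\eqref{eq:bc}. It also has $c_y$ in place of
$c\cdot x$ in~\eqref{eq:cone}, although the vectors to which Farkas' lemma is
applied there give $c\cdot x$. Both corrections are needed. For the solution in
Example~\ref{ex:two}, where $p_D=1/6$ and $q_1^+=1$, the printed coefficients
make the left side of~\eqref{eq:system} equal to $-7/64$ at $y=1$. In the same
example, the point $x=(0,2)$, $z=-1$ violates the printed inclusion with either
choice of coefficients.
\end{remark}

For the remaining two metrics, assume that the error rates
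$e_y^\pm=1-C_{y,y}^\pm$ are positive, as the equal opportunity formulas
of~\cite{PIS} also require. Put
\[
\alpha_y=\frac{p_y^+}{e_y^+}+\frac{p_y^-}{e_y^-},\qquad
m_y=\min(e_y^+,e_y^-).
\]
In the next theorem, $p_D\lambda_y$ is the error rate that the two groups share
on label $y$ after memorization.

\begin{theorem}\label{thm:opp}
The solutions of $\dopp=0$ are given by
\[
q_y=\frac{p_y}{p_D}-\alpha_y\lambda_y,\qquad
q_y^+=\frac{p_y^+}{p_D}-\frac{p_y^+}{e_y^+}\lambda_y,
\]
where $\lambda\in\RR^K$ ranges over the vectors with
$\sum_y\alpha_y\lambda_y=\kappa$ and $\lambda_y\le m_y/p_D$ for all $y$. A
solution exists if and only if $p_D\ge1-\sum_y\alpha_ym_y$.
\end{theorem}

Memorization scales all errors within one group and label by the same factor.
For equalized odds it therefore matters whether the two groups spread their
errors in the same proportions. Let $L$ be the set of labels $y$ for which they
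do, that is, $C_{y,\yhat}^+/e_y^+=C_{y,\yhat}^-/e_y^-$ for all $\yhat\ne y$.
Every other label has to be memorized completely.

\begin{theorem}\label{thm:odds}
The solutions of $\dodd=0$ are those solutions in Theorem~\ref{thm:opp} that
have $\lambda_y=0$ for all $y\notin L$. A solution exists if and only if
$p_D\ge1-\sum_{y\in L}\alpha_ym_y$.
\end{theorem}

\begin{remark}[Two Further Corrections]\label{rem:errors}
Take $K=2$, $p_1^+=p_2^-=\frac25$, $p_1^-=p_2^+=\frac1{10}$,
$e^+=(\frac12,\frac14)$ and $e^-=(\frac14,\frac12)$. Then $L=\{1,2\}$,
$\alpha_y=\frac65$ and $m_y=\frac14$, so each of the last two problems is
solvable exactly for $p_D\in[\frac25,1]$. The sufficient condition for equal
opportunity stated as a corollary in~\cite{PIS} reads $p_D\ge\frac1{10}$ here,
and the equalized odds theorem of~\cite{PIS} allows only one value of $p_D$.
Neither statement therefore holds as printed. The threshold in
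Theorem~\ref{thm:opp} replaces the first, and Theorem~\ref{thm:odds} replaces
the second.
\end{remark}

\section{Conclusion}

In the model of~\cite{PIS}, one sort of the labels decides whether memorization
can produce statistical parity. Below the threshold $G/(1+G)$ the cut certifies
that there is no solution, and from the threshold on it yields one. For the
other two metrics the labels can be treated separately. None of the three
existence questions requires solving a linear program.

Like the original results, ours hold the behaviour of the classifier on
unmemorized data fixed. We have not determined the threshold for statistical
parity under capacity constraints, for which $G/(1+G)$ is a lower bound.

\appendix
\section{Proofs}\label{app:proofs}

Put $u_y=q_y^+/p^+$ and $v_y=q_y^-/p^-$, and write $|u|$ and $|v|$ for the sums
of their entries. Compositions correspond to pairs of vectors $u,v\ge0$ with
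$p^+|u|+p^-|v|=1$. By~\eqref{eq:mix1},
\begin{equation}\label{eq:uv}
\dsp=p_D(u-v)+(1-p_D|u|)\varphi^+-(1-p_D|v|)\varphi^-.
\end{equation}
To return to the original variables we use
\begin{equation}\label{eq:back}
p^+p^-(v_y-u_y)=p^+q_y^--p^-q_y^+=p^+q_y-q_y^+,
\qquad p^+p^-(|v|-|u|)=p^+-q^+.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}]
Substituting $\varphi^-=\varphi^+-\delta$ in~\eqref{eq:uv} gives
\[
\dsp=p_D\bigl((|v|-|u|)\varphi^+-(v-u)\bigr)+(1-p_D|v|)\delta,
\]
which is the first formula by~\eqref{eq:back}. From~\eqref{eq:mix2},
\[
\dodd(y,\yhat)=(t_y^+-t_y^-)\bigl(C_{y,\yhat}^+-\one\{y=\yhat\}\bigr)
+t_y^-\bigl(C_{y,\yhat}^+-C_{y,\yhat}^-\bigr).
\]
This is the second formula, because
$t_y^+-t_y^-=p_D(q_yp_y^+-p_yq_y^+)/(p_y^+p_y^-)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
\emph{The linear system.}
Substitute $\varphi^+=c+p^+\delta$ and $\varphi^-=c-p^-\delta$
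in~\eqref{eq:uv}. Since $p^+|u|+p^-|v|=1$, the coefficient of $\delta$ is
$1-p_D$, and so
\begin{equation}\label{eq:key}
\frac{1}{p_D}\dsp=\kappa\delta-(v-u)+(|v|-|u|)\,c.
\end{equation}
By~\eqref{eq:back}, multiplying the right side by $-p^+p^-$ gives the left side
of~\eqref{eq:system}.

\smallskip
\emph{(a) implies (b).}
Take a solution. Multiply the two inequalities in~\eqref{eq:cone} by $q_y^+$
and $q_y^-$ respectively, and add them over all $y$:
\[
\sum_y\bigl(p^+q_y^--p^-q_y^++q^+c_y\bigr)x_y+z\le0 .
\]
By~\eqref{eq:back} and~\eqref{eq:system}, the coefficient of $x_y$ is
$p^+c_y+b_y$.

\smallskip
\emph{(b) implies (c).}
With $k$ and $\xi$ as in Definition~\ref{def:cut}, let
$w=\delta-(\delta_k/c_k)\,c$. By the ordering, $\xi_y=1$ where $w_y>0$ and
$\xi_y=0$ where $w_y<0$. As $\sum_y(\xi_y-p^+)c_y=0$ and $\sum_y\delta_y=0$, we
have
\begin{equation}\label{eq:G}
G=\sum_y(\xi_y-p^+)w_y\ge0 .
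\end{equation}
Thus (c) is equivalent to $\kappa G\le1$. The point $(x,z)=(\xi,-p^+)$
satisfies~\eqref{eq:cone}, whose left sides become $-p^-\xi_y$ and
$p^+(\xi_y-1)$. Hence (b) gives
\[
0\ge(p^+c+b)\cdot\xi-p^+=p^+p^-(\kappa G-1).
\]

\smallskip
\emph{(c) implies (a).}
With the same $w$, set
\[
u_y=\kappa(\xi_y-1)w_y+\frac{1-\kappa G}{K},\qquad
v_y=\kappa\,\xi_yw_y+\frac{1-\kappa G}{K}.
\]
All four summands are non-negative, and by~\eqref{eq:G},
\[
p^+|u|+p^-|v|=\kappa\sum_y(\xi_y-p^+)w_y+1-\kappa G=1 .
\]
So $(u,v)$ defines a composition. Moreover $v-u=\kappa w=\kappa\delta+sc$ for
a scalar $s$, and summing the entries shows that $s=|v|-|u|$. The right side
of~\eqref{eq:key} therefore vanishes.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:opp} and~\ref{thm:odds}]
By~\eqref{eq:mix2}, the error rate of group $\pm$ on label $y$ is
$t_y^\pm e_y^\pm$. Equal opportunity says that for each $y$ these two rates
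have a common value $p_D\lambda_y$, that is,
\[
q_y^\pm=p_y^\pm\Bigl(\frac1{p_D}-\frac{\lambda_y}{e_y^\pm}\Bigr).
\]
These numbers are non-negative exactly when $\lambda_y\le m_y/p_D$, and their
total is $1$ exactly when $\sum_y\alpha_y\lambda_y=\kappa$. This is the
description in Theorem~\ref{thm:opp}.

Equalized odds asks in addition that, for all $\yhat\ne y$,
\[
0=t_y^+C_{y,\yhat}^+-t_y^-C_{y,\yhat}^-
=p_D\lambda_y\Bigl(\frac{C_{y,\yhat}^+}{e_y^+}
                  -\frac{C_{y,\yhat}^-}{e_y^-}\Bigr).
\]
This holds exactly when $\lambda$ vanishes outside $L$.

For existence, let $J=[K]$ in Theorem~\ref{thm:opp} and $J=L$ in
Theorem~\ref{thm:odds}, and put $S=\sum_{y\in J}\alpha_ym_y$. Any solution has
$1-p_D=p_D\sum_{y\in J}\alpha_y\lambda_y\le S$. Conversely, if $1-p_D\le S$,
write $1-p_D=\theta S$ with $\theta\in[0,1]$. Taking
$\lambda_y=\theta m_y/p_D$ for $y\in J$ and $\lambda_y=0$ otherwise gives a
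solution.
\end{proof}

\end{document}
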